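# Sharp quantized tensor train ranks for nonlinear filtering problems with low-rank coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether a nonlinear filter inherits a low quantized tensor train (QTT) rank from its coefficients. The state lives on a torus of fixed dimension $d$ and has unit diffusion. The drift and observation functions are bounded, time-independent and of QTT-rank at most $\rho$; no smoothness is assumed. Let $r$ be the worst-case rank needed to approximate the conditional density with expected $L^2$ error $\epsilon$, on all dyadic grids and at all times $t\ge1$, and let $K=\log(1/\epsilon)$. For small $\epsilon$ and $7\le\rho\le1/\epsilon$, we determine $\log r$ up to constant factors. If the binary digits are ordered coordinate by coordinate and $d\ge2$, then $\log r\asymp\sqrt{K\log(\rho K)}$. If they are interleaved, then $\log r\asymp\rho\log(eK/\rho^2)$ for $\rho\le\sqrt K$, and $\log r\asymp\sqrt{K\log(e\rho^2/K)}$ otherwise. Finally, we give a Brownian signal with one $C^2$ sensor, of bounded rank in both orderings, whose filter has polylogarithmic rank in the second ordering but not in the first.

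## 1. Introduction

In a nonlinear filtering (NLF) problem, one estimates a hidden diffusion from noisy measurements. We consider the model

$$
dx_t=f(x_t)\,dt+dv_t,\qquad dy_t=h(x_t)\,dt+dw_t, \tag{1}
$$

where $x_t$ lies in the torus $\mathbb T^d=[0,1)^d$, $y_t\in\mathbb R^m$, and $v,w$ are standard Brownian motions, independent of each other and of $x_0$. The conditional density $\pi_t$ of $x_t$ is the normalized solution of the Duncan–Mortensen–Zakai (DMZ) equation.

Yau and Yau [20] reduced this equation to a sequence of forward Kolmogorov equations (FKEs). Li, Wang, Yau and Zhang [12] solved the FKEs in real time in the QTT-format, which treats each binary digit of each coordinate as a tensor index. They tabulate the QTT-ranks of $f$ and $h^Th$ and find them small. Their complexity estimate [12, Section 4.3], however, assumes that the *solution* has small rank. It is natural to ask whether the first property implies the second. Rank arithmetic does not decide this, since every time step multiplies the rank and the number of steps grows as the grid is refined.

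The known rank bounds for filters use other hypotheses. Rohrbach, Dolgov, Grasedyck and Scheichl [19] treat Gaussian densities. Meng, Wang, Yau and Zhang [17] prove $H^k$ estimates for the robust DMZ equation with smooth coefficients, which give tensor train ranks $O(\epsilon^{-2/(k-1)})$; see also [21]. For elliptic equations, polylogarithmic QTT-ranks are known under weighted analyticity [16], and for analytic coefficients with a fixed number of separated scales [10]. The approach of [7, 11] starts from the rank of the operator, as we do, and compares rank growth with the convergence of an iteration; [7] builds on [2]. Its bounds depend on the conditioning of the operator, which deteriorates under grid refinement.

In this paper, we answer the question for (1) with bounded measurable coefficients and fixed $d$. Let $\rho$ bound the QTT-ranks of the coefficients, and put $K=\log(1/\epsilon)$ and

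$$
\Psi(\rho,K)=\sqrt{K\log(\rho K)},\qquad
\Phi(\rho,K)=\begin{cases}\rho\log(eK/\rho^2),&\rho\le\sqrt K,\\[2pt] \sqrt{K\log(e\rho^2/K)},&\rho\ge\sqrt K.\end{cases}
$$

For small $\epsilon$ and $7\le\rho\le1/\epsilon$, we show that the worst-case rank needed for expected error $\epsilon$, over all grids and all $t\ge1$, is

- $\exp(\Theta(\Psi))$ in the coordinate-by-coordinate ordering of [12], if $d\ge2$;
- $\exp(\Theta(\Phi))$ when the digits of the coordinates are interleaved, and in particular for $d=1$.

Thus, for fixed $\rho$, the rank is $\epsilon^{-o(1)}$ in both orderings without any smoothness. For $d\ge2$, only interleaving guarantees a power of $\log(1/\epsilon)$. It is known that the two orderings can give different ranks; see [13, 14]. In our example the data have bounded rank in both, and the gap is created by the filtering dynamics.

Section 2 collects estimates for the DMZ equation, and Section 3 describes the QTT-format. The upper bounds are proved in Section 4, where they are also applied to the predictions of the Yau–Yau algorithm. Section 5 gives two examples that attain them, and Section 6 concludes.

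## 2. Some basic estimates for the DMZ equation

We write $\|\cdot\|$ for the $L^2$ norm and $P_t=e^{t\Delta/2}$. In one dimension we write $p_t$ for $P_t$. To treat the DMZ equation and the FKE together, consider

$$
d\sigma_t=\big(\tfrac12\Delta\sigma_t-\operatorname{div}(f\sigma_t)-q\sigma_t\big)dt+\sigma_t\,h^Tdy_t,\qquad |f|,|q|,|h|\le M. \tag{2}
$$

Here $y$ has the Wiener law $\mathbb W$, and we set $\|u\|_{\mathbb W}=(\mathbb E_{\mathbb W}\|u\|^2)^{1/2}$. Positive constants $c,C$ depend only on $d,m,M$ unless stated otherwise.

The solution is given by the Feynman–Kac formula

$$
\int\varphi\,\sigma_t=\int\sigma_0(dz)\,E_z[\varphi(B_t)Z_t], \tag{3}
$$

$$
\log Z_t=\int_0^t f(B_s)^TdB_s+\int_0^t h(B_s)^Tdy_s-\int_0^t\big(q+\tfrac12|f|^2+\tfrac12|h|^2\big)(B_s)\,ds,
$$

where $E_z$ integrates over a Brownian motion $B$ started at $z$ and independent of $y$.

**Proposition 2.1** (Kallianpur–Striebel formula; see [3, Chapter 3]). *Let $t\ge1$. Let $\sigma$ solve (2) with $q=0$, started from $\pi_{t-1}$ and driven by the observation increments on $[t-1,t]$. Then $\pi_t=\sigma_1/\int\sigma_1$. Given the earlier observations, these increments have density $\int\sigma_1$ with respect to $\mathbb W$.*

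Consequently, every nonnegative functional $e$ that is positively homogeneous of degree one satisfies

$$
\mathbb E\,e(\pi_t)=\mathbb E\big[\mathbb E_{\mathbb W}\,e(\sigma_1)\big]. \tag{4}
$$

An estimate over one unit of time that is uniform in the initial law is therefore uniform in $t$.

**Lemma 2.2.** *Let $0<t\le1$, and let $\sigma_0$ be deterministic.*

*(a) If $\sigma_0$ is a probability measure, then $\|\sigma_t\|_{\mathbb W}\le Ct^{-d/4}$. In particular, the solution operator is almost surely Hilbert–Schmidt.*

*(b) If $\sigma_0\in L^2$, then $\|\sigma_t\|_{\mathbb W}\le C\|\sigma_0\|$. The part of $\sigma_t$ contributed in (3) by paths of diameter at least $\delta$ has $\|\cdot\|_{\mathbb W}$ norm at most $Ce^{-c\delta^2/t}\|\sigma_0\|$.*

*(c) For $0<\tau\le t$ we have $\sigma_t=P_\tau\sigma_{t-\tau}+(\mathcal D\sigma)_t$, where*

$$
(\mathcal Du)_t=-\int_{t-\tau}^t\big[\operatorname{div}P_{t-s}(fu_s)+P_{t-s}(qu_s)\big]ds+\int_{t-\tau}^tP_{t-s}(u_sh^T)\,dy_s .
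$$

*For adapted $u$, with $C_1$ depending only on $d$ and $m$,*

$$
\|(\mathcal Du)_t\|_{\mathbb W}\le C_1M\sqrt\tau\sup_{t-\tau\le s\le t}\|u_s\|_{\mathbb W}. \tag{5}
$$

*Proof.* The joint expectation of $Z_t^4$ is at most $C$. For (a), apply the Cauchy–Schwarz inequality in (3) and use $E_z\varphi(B_t)^2\le Ct^{-d/2}\|\varphi\|^2$. Taking point masses for $\sigma_0$ shows that the kernel of the solution operator is square integrable.

For (b), note that $\int E_z\varphi(B_t)^2dz=\|\varphi\|^2$. Hence the contribution of a path event $\Gamma$ has squared norm at most $\int\sigma_0(z)^2E_z[Z_t^21_\Gamma]\,dz$. Take $\mathbb E_{\mathbb W}$, apply the Cauchy–Schwarz inequality again, and use the Gaussian tail of the diameter.

The identity in (c) follows from Itô's formula for $(P_{t-s}\varphi)(B_s)Z_s$. The bound (5) follows from $\|\nabla P_s\|\le Cs^{-1/2}$ and the Itô isometry. ∎

The same proof applies on a torus of side 3.

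## 3. The QTT-format and the ordering of digits

Write $x_i=\sum_{j\ge1}x_{i,j}2^{-j}$ and regard a function on $\mathbb T^d$ as a function of the digits, as in [1]. A *cut* $\mathbf l\in\{0,1,\dots,\infty\}^d$ puts the digits $x_{i,j}$ with $j\le l_i$ on the left and the others on the right. It gives a factorization $L^2(\mathbb T^d)=H_{\mathbf l}\otimes H'_{\mathbf l}$.

The rank of $u$ at $\mathbf l$ is the least number of terms in a representation $u=\sum_\alpha a_\alpha\otimes b_\alpha$. If $u$ is bounded, so are the factors in a minimal representation. Let $\operatorname{dist}_{\mathbf l}(u,r)$ be the distance from $u$ to the functions of rank at most $r$ at $\mathbf l$.

We use two orderings of the digits.

- The *sequential* ordering lists all digits of $x_1$, then those of $x_2$, and so on. Its cuts are $(\infty,\dots,\infty,l,0,\dots,0)$. It results from reshaping the grid tensor as in [12]. Listing each coordinate from fine to coarse gives the mirror image of such an ordering.
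- The *interleaved* ordering lists the first digits of all coordinates, then the second digits, and so on. Its cuts are $(l+1,\dots,l+1,l,\dots,l)$.

The *QTT-rank* of a function is its largest rank over the cuts of the ordering.

Let $\mathcal R_L$ denote averaging over the cells of the grid with $2^L$ cells per direction. It is a tensor product of orthogonal projections at every cut, so it increases neither ranks nor $\operatorname{dist}_{\mathbf l}$. The QTT-rank of $\mathcal R_Lu$ is the usual maximal rank of the grid tensor, and the QTT-rank of $u$ is the supremum of these over $L$. Sequential rank $\rho$ implies interleaved rank at most $\rho^{2d-1}$, because any cut breaks at most $2d-1$ bonds of the sequential train.

Our measure of error is

$$
e_{r,L}(u)=\min\{\|\mathcal R_Lu-v\|:\ v=\mathcal R_Lv,\ v\text{ has QTT-rank at most }r\}.
$$

A probability density satisfies $\|\mathcal R_Lu\|\ge1$, so for densities this also bounds the relative Frobenius error.

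**Proposition 3.1** ([18, Theorem 2.2]). *If the $k$-th unfolding of a tensor is within Frobenius distance $\epsilon_k$ of a matrix of rank at most $r$, for every $k$, then the tensor is within $(\sum_k\epsilon_k^2)^{1/2}$ of a tensor train with all ranks at most $r$.*

We also need one small operator space that serves the heat semigroup at all relevant times. The block structure of convolutions used below is as in [9].

**Lemma 3.2.** *For every cut $\mathbf l$ and $0<\eta<1/2$, there is a space $\mathcal A$ of bounded operators on $H_{\mathbf l}$ with $\dim\mathcal A\le C\log^{3d}(1/\eta)$ and the following property. For $\eta^2\le t\le1$, each of $P_t$ and $\partial_iP_t$ is within $C\eta$ in operator norm of an element of $\mathcal A\otimes\mathcal B(H'_{\mathbf l})$ depending continuously on $t$.*

*Proof.* First let $d=1$ and $J=\lceil4\log_2(1/\eta)\rceil$. Consider the kernels on $[-\frac12,\frac12]$ that vanish on $[-2^{-J},2^{-J}]$ and are polynomials of degree less than $J$ on each interval $\pm[2^{-j-1},2^{-j}]$, $1\le j<J$. They form a space of dimension at most $2J^2$.

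Let $x_0$ be the midpoint of one of these intervals. On the complex disc $|z-x_0|\le\frac23|x_0|$ we have $\operatorname{Re}(z+n)^2\ge|z+n|^2/9$ for all integers $n$. The periodic heat kernel and its derivative are therefore bounded there by $C/t$. The radius of the disc is twice the half-length of the interval. Taylor expansion thus approximates both kernels from our space with $L^1$ error at most $C2^{-J}/t\le C\eta^2$. This also bounds the operator error.

At a finite level $l$, convolution with a kernel $\kappa$ from this space is block circulant. Its $n$-th block has kernel $2^{-l}\kappa(2^{-l}(n+\xi-\xi'))$, where $\xi,\xi'\in[0,1)$. A dyadic interval not adjacent to $0$ lies in a single polynomial piece. Hence, unless $n\equiv-1,0,1 \pmod{2^l}$, the block is a polynomial in $\xi-\xi'$ of degree less than $J$ on each side of the diagonal. The convolution is therefore a sum of at most $2J+3$ tensor products. For $l=\infty$, one term suffices.

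Collecting the left factors over a basis of the kernels gives $\dim\mathcal A\le2J^2(2J+3)$. For general $d$, take tensor products and use $\|p_t\|\le1$ and $\|\partial p_t\|\le C/\eta$. ∎

## 4. Rank analysis

### 4.1. Some assumptions and a reduction

We make the following assumptions.

- **[Asm.1]** The functions $f,q,h$ are measurable, independent of time and bounded by $M\ge1$.
- **[Asm.2]** Each of their scalar components has QTT-rank at most $\rho$ in the ordering under consideration.
- **[Asm.3]** $K=\log(1/\epsilon)$ exceeds a sufficiently large constant, and $1\le\rho\le1/\epsilon$.

In the next three lemmas these assumptions hold, $\eta=\epsilon^2$, and $\sigma$ solves (2) from an arbitrary probability measure. We fix $T\in(0,1]$ and let constants depend on it. By Lemma 2.2(a), $\|\sigma_t\|_{\mathbb W}\le C$ for $T/2\le t\le T$.

**Lemma 4.1.** *Suppose that $\mathbb E_{\mathbb W}\operatorname{dist}_{\mathbf l}(\sigma_T,r)\le C\eta$ for every cut of the ordering whose finite entries are at most $7K$. Then $\mathbb E_{\mathbb W}\,e_{r,L}(\sigma_T)\le CK\eta$ for every $L$.*

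*Proof.* Let $L_0=\lfloor7K\rfloor$ and $\tau=2^{-L_0}$. The Poincaré inequality on cells gives $\|(I-\mathcal R_{L_0})P_\tau\|\le C2^{-L_0}\tau^{-1/2}$. By Lemma 2.2(c),

$$
\|\sigma_T-\mathcal R_{L_0}\sigma_T\|_{\mathbb W}\le C2^{-L_0/2}\le C\eta .
$$

Apply Proposition 3.1 on the grid of level $\min(L,L_0)$, which has fewer than $dL_0$ unfoldings. The resulting function is admissible at level $L$ and has expected error at most $CK\eta$. ∎

### 4.2. Rank analysis for the sequential ordering

Over a short time, the solution is a band-limited function plus a small correction. We iterate this statement and balance the bandwidth against the number of iterations.

**Lemma 4.2.** *For each cut $\mathbf l$ of the ordering, there is a subspace $V\subset H_{\mathbf l}$, independent of $y$ and $\sigma_0$, such that $\log\dim V\le C\Psi(\rho,K)$ and*

$$
\mathbb E_{\mathbb W}\operatorname{dist}(\sigma_T,V\otimes H'_{\mathbf l})\le C\eta .
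$$

*Proof.* Put

$$
k=\Big\lceil\sqrt{K/\log(\rho K)}\Big\rceil,\qquad \tau=(c_0\eta^{1/k}/k)^2,
$$

with $c_0$ so small that $k\tau\le T/2$ and $C_1M\sqrt\tau\le\eta^{1/k}/4$. Let $u_t=P_\tau\sigma_{t-\tau}$. Applying Lemma 2.2(c) $k$ times gives

$$
\sigma_T=\sum_{j<k}(\mathcal D^ju)_T+(\mathcal D^k\sigma)_T .
$$

Only values of $\sigma$ on $[T/2,T]$ occur, so the last term has norm at most $C\eta$.

Let $\Pi$ be the projection onto the Fourier modes $|\xi|_\infty\le n$, where $n=\lceil\sqrt{K/\tau}\rceil$. Then $\|u_t-\Pi u_t\|_{\mathbb W}\le C\eta$. Each Fourier mode has rank one at every cut. Hence $\Pi u_t\in V_0\otimes H'_{\mathbf l}$ for a fixed real space $V_0$ of dimension at most $2(2n+1)^d$.

Define $\widetilde{\mathcal D}$ by replacing $P_s$ and $\partial_iP_s$ in $\mathcal D$ by the approximations of Lemma 3.2 for $s\ge\eta^2$, and by zero for $s<\eta^2$. In the sense of (5), $\mathcal D-\widetilde{\mathcal D}$ has norm at most $C\eta$, and both operators have norm at most $1/2$. Therefore

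$$
\Big\|\sigma_T-\sum_{j<k}(\widetilde{\mathcal D}^j\Pi u)_T\Big\|_{\mathbb W}\le C\eta\sum_{j\ge0}(j+1)2^{-j}\le C\eta .
$$

Let $\mathcal U$ be spanned by the operators of multiplication by the left factors of the coefficients, so that $\dim\mathcal U\le(d+m+1)\rho$. If a process takes values in $W\otimes H'_{\mathbf l}$, its image under $\widetilde{\mathcal D}$ takes values in $\operatorname{span}(\mathcal A\mathcal UW)\otimes H'_{\mathbf l}$. We may thus take $V=\sum_{j<k}\operatorname{span}((\mathcal A\mathcal U)^jV_0)$. Since $\log n\le C(K/k+\log K)$ and $\log(\rho K)\le2K$, we obtain

$$
\log\dim V\le C\big(K/k+k\log(\rho K)\big)\le C\Psi(\rho,K).\qquad∎
$$

### 4.3. Rank analysis for the interleaved ordering

At the cut $(l,\dots,l)$, the rank of a function is the dimension of the span of its restrictions to the cells of level $l$. Near any cell, the coefficients are described by $O(\rho)$ numbers. We combine a Taylor expansion in these numbers, as for parametric equations [5], with maximal-volume interpolation [8] and an iterated compactness argument in the spirit of [4].

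**Lemma 4.3.** *In the interleaved ordering, let $l_0\le l\le7K$, where $l_0$ is a sufficiently large constant. Then $\mathbb E_{\mathbb W}\operatorname{dist}_{(l,\dots,l)}(\sigma_T,r)\le C\eta$ for some*

$$
r\le CK^{d+1}\binom{D+k}{k},\qquad D=3^d(d+m+1)\rho,\quad k=\lceil CK/l\rceil .
$$

*Proof.* Put $\delta=2^{-l}$ and $\zeta=\eta\delta^{2d}$, so that $\log(1/\zeta)\le CK$. Let $T_0=c/K$ with $c$ small. We condition on $v=\sigma_{T-\delta^2T_0}$, which is independent of the later increments of $y$ and has expected norm at most $C$.

*Step 1: localization.* For a cell $\delta I+[0,\delta)^d$, use the coordinate $\xi$ given by $x=\delta(I+\xi)$. Let $u_I$ be the restriction of $\sigma_T$ to $\xi\in[0,1)^d$. Let $v_I$ and $\theta_I$ be the restrictions of $v$ and $(\delta f,\delta^2q,\delta h)$ to $[-1,2)^d$, viewed as a torus. Then $\|v_I\|\le\delta^{-d/2}\|v\|$. All $\theta_I$ lie in one linear space of dimension at most $D$, and their components are bounded by $\delta M$.

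Let $S(\theta)$ be the solution operator of (2) on this torus over time $T_0$, with coefficients $\theta$ and the rescaled increments of $y$. This noise is the same for all cells. Paths of diameter less than $\delta$ that end in the cell contribute equally to $u_I$ and $S(\theta_I)v_I$. By Lemma 2.2(b) and the choice of $T_0$, on $[0,1)^d$ we have

$$
\|u_I-S(\theta_I)v_I\|_{\mathbb W}\le C\zeta\delta^{-d/2}\|v\|. \tag{6}
$$

*Step 2: interpolation between cells.* Iterating Duhamel's formula from time zero gives $S(\theta)g=\sum_jS^{(j)}(\theta)g$ for $g\in L^2$, where $S^{(j)}(\theta)g$ is a homogeneous polynomial of degree $j$ in $\theta$. By (5) and the choice of $l_0$,

$$
\|S^{(j)}(\theta_I)g\|_{\mathbb W}\le(C\delta)^j\|g\|\le\delta^{j/2}\|g\|.
$$

Choose $k=\lceil CK/l\rceil$ so that $\delta^{k/2}\le\zeta$.

For each cell, form the vector of all monomials of degree at most $k$ in the coordinates of $\theta_I$. Among these vectors choose a basis of their span with maximal volume, belonging to cells $I_1,\dots,I_n$. Then $n\le\min\{\delta^{-d},\binom{D+k}{k}\}$. By Cramer's rule, the vector of every cell $I$ has coefficients $|\alpha_\nu(I)|\le1$ in this basis. These coefficients reproduce all polynomials of degree at most $k$, so

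$$
\Big\|S(\theta_I)v_I-\sum_{\nu=1}^n\alpha_\nu(I)S(\theta_{I_\nu})v_I\Big\|_{\mathbb W}\le Cn\zeta\delta^{-d/2}\|v\|. \tag{7}
$$

*Step 3: the range of one local operator.* Fix $\nu$ and let $J=\lceil\log_2(1/\zeta)\rceil$. Splitting time into $J$ equal intervals gives $S(\theta_{I_\nu})=S_J\cdots S_1$ with independent factors. Let $\Pi$ project onto the Fourier modes of order at most $C\sqrt{J/T_0}\le CK$. By Lemma 2.2(b) and (c), for deterministic $g$,

$$
\|(I-\Pi)S_jg\|_{\mathbb W}\le(\tfrac14+C\delta)\|g\|\le\tfrac12\|g\|.
$$

Write $S'_j=(I-\Pi)S_j$. Independence gives $\|S'_J\cdots S'_1g\|_{\mathbb W}\le\zeta\|g\|$. Moreover,

$$
S_J\cdots S_1-S'_J\cdots S'_1=\sum_{j=1}^JS_J\cdots S_{j+1}\,\Pi\,S_jS'_{j-1}\cdots S'_1 .
$$

The range $W_\nu$ of this operator is a random space of dimension at most $J\operatorname{rank}\Pi\le CK^{d+1}$. It does not depend on $g$.

Combining this with (6) and (7), every $u_I$ is within $C\zeta\delta^{-3d/2}\|v\|\le C\eta\|v\|$, in root mean square, of the restriction of $\sum_\nu W_\nu$ to the unit cube. The squared error on $\mathbb T^d$ is the average of the squared cell errors. Taking the expectation over $v$ completes the proof. ∎

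We can now state the upper bounds.

**Theorem 4.4.** *Let $f,h$ in (1) satisfy Asm.1–Asm.3. There is a rank $r$, depending only on $d,m,M,\rho,\epsilon$ and the ordering, such that*

$$
\mathbb E\,e_{r,L}(\pi_t)\le\epsilon\qquad\text{for all }L,\text{ all }t\ge1\text{ and all initial laws}. \tag{8}
$$

*It satisfies $\log r\le C\Psi(\rho,K)$ in the sequential ordering and $\log r\le C\Phi(\rho,K)$ in the interleaved ordering.*

*Proof.* Take $q=0$ and $T=1$. Since $CK\eta\le\epsilon$, identity (4) and Lemma 4.1 reduce the claim to single cuts. Lemma 4.2 settles the sequential ordering.

In the interleaved ordering it suffices to treat the cuts $(l,\dots,l)$, since moving at most $d$ digits changes a rank by a factor of at most $2^d$. Note that $c\log K\le\Phi\le CK$. If $l\le\max(l_0,\Phi)$, we use the trivial bound $r\le2^{dl}$. Otherwise we use Lemma 4.3, and we may increase $k$ to $\lceil CK/\Phi\rceil$.

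If $\rho^2\le K$, then $k/D\le CK/\rho^2$, and

$$
\log\binom{D+k}{k}\le D\log\big(e(1+k/D)\big)\le C\Phi .
$$

If $\rho^2\ge K$, put $\Lambda=\log(e\rho^2/K)$. Then $k\asymp\sqrt{K/\Lambda}$ and $D/k\le Ce^\Lambda$, so

$$
\log\binom{D+k}{k}\le k\log\big(e(1+D/k)\big)\le Ck\Lambda\le C\Phi.\qquad∎
$$

The same lemmas apply to the Yau–Yau algorithm with exact FKE solves. Fix an observation step $\Delta T\in(0,1]$ and let $A=\frac12\Delta-\operatorname{div}(f\,\cdot)-\frac12h^Th$. The predicted solutions are

$$
u_1=e^{\Delta TA}\sigma_0,\qquad u_{j+1}=e^{\Delta TA}\big(\exp[h^T(y_{t_j}-y_{t_{j-1}})]\,u_j\big).
$$

**Corollary 4.5.** *Let $|f|,|h|\le M$, let the $f_i$ and $h^Th$ have QTT-rank at most $\rho$, and let Asm.3 hold. With the rank bounds of Theorem 4.4, and constants depending also on $\Delta T$, we have $e_{r,L}(u_j)\le\epsilon\|\mathcal R_Lu_j\|$ for all $L$, all $j\ge1$ and every observation sequence.*

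*Proof.* Up to a positive factor, $u_j$ solves (2) at time $T=\Delta T$ from a probability measure, with $q=\frac12h^Th$ and no noise term. That solution has mass at least $e^{-M^2/2}$. Its relative error is therefore at most $CK\eta\le\epsilon$. ∎

The rank hypotheses here concern the same functions whose ranks are tabulated in [12, Tables 1 and 2].

## 5. Two examples and sharpness of the bounds

Let $r_{\rm seq}(\rho,\epsilon)$ and $r_{\rm int}(\rho,\epsilon)$ be the least ranks for which (8) holds for all $f,h$ satisfying Asm.1 and Asm.2, in the sequential and interleaved orderings respectively. Both examples below have coefficients bounded in $C^2$ by an absolute constant. They therefore have the spatial regularity assumed in [12].

### 5.1. Example 1: a multiscale drift

Let $n,b\ge1$ be integers, and put $Q=2^b$, $l=nb$ and $\delta=2^{-l}$. Write

$$
x_1=\delta I+\delta^2(J+\xi),\qquad 0\le I,J<2^l,\quad \xi\in[0,1).
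$$

Let $I_1,\dots,I_n$ and $J_1,\dots,J_n$ be the digits of $I$ and $J$ in base $Q$.

Fix a $C^3$ function $\beta:[0,1]\to[0,1]$ that vanishes with its first three derivatives at both endpoints, equals $1$ on $[\frac14,\frac34]$, and is a polynomial of degree 7 on each outer quarter. Define

$$
F(x_1)=\gamma\,\beta(\xi)\sum_{s=1}^nG(I_s,J_s),\qquad\gamma=c_0\delta^7,
$$

with one of the two choices

$$
\text{(a)}\ \ G(i,j)=ij/Q^2,\qquad\qquad\text{(b)}\ \ G(i,j)=1_{\{i=j\}} .
$$

For small $c_0$, the function $F$ and its first three derivatives are bounded by $Cc_0n\delta\le1$. Take $f=(F'/2,0,\dots,0)$, $h=0$ and $\pi_0=e^F/\int e^F$. This density is stationary, so $\pi_t=\pi_0$.

**Lemma 5.1.** *Under Asm.3 and for $\rho\ge7$, both $\log r_{\rm seq}$ and $\log r_{\rm int}$ are at least $c\,\Phi(\rho,K)$.*

*Proof.* We first bound the rank of $f$. At a cut inside the digits of $\xi$ it is at most 7, since $\beta'$ has degree at most 6 on each quarter. Consider a cut inside the digits of $I,J$. In case (a), each term of the sum has rank at most 2, because the cut splits at most one of its two affine factors. In case (b), each term is a sum of $Q$ functions of rank one. Hence $f$ has QTT-rank at most $\max(7,2n)$ in case (a), and at most $\max(7,nQ)$ in case (b).

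Now let $L\ge2l+2$, and let $v$ have QTT-rank less than $2^l$. Both orderings have a cut separating $I$ from $J$. Averaging $v$ over $x_2,\dots,x_d$ and over $\xi\in[\frac14,\frac12)$ therefore gives a singular matrix indexed by $(I,J)$. The same averaging turns $\pi_t$ into $X^{\otimes n}/\int e^F$, where $X_{ij}=e^{\gamma G(i,j)}$. Thus

$$
\|\mathcal R_L\pi_t-v\|\ge\frac{\delta}{2e}\,s_{\min}(X)^n .
$$

In case (a), $X$ is a Vandermonde matrix whose nodes lie in $[1,e]$ and are at least $\gamma/Q^2$ apart. Lagrange's formula for its inverse gives $s_{\min}(X)\ge(\gamma/(4Q^2))^Q$. In case (b), $X$ is the all-ones matrix plus $e^\gamma-1$ times the identity, so $s_{\min}(X)\ge\gamma$. Consequently, for a constant $C_2$, rank $2^{nb}$ is necessary for error $\epsilon$ whenever

$$
\text{(a)}\ \ C_2n^2b2^b\le K,\qquad\text{or}\qquad\text{(b)}\ \ C_2n^2b\le K. \tag{9}
$$

If $\rho^2\le K$, use (a) with $n=\max(1,\lfloor c_1\rho\rfloor)$. Here $c_1\le1/2$ is so small that $b=1$ satisfies (9). The largest admissible $b$ obeys $4^{b+1}>K/(C_2\rho^2)$, and so $nb\ge c\rho\log(eK/\rho^2)$.

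If $\rho^2\ge K$, let $\Lambda=\log(e\rho^2/K)\le3K$. Use (b) with

$$
b=\max(1,\lfloor c_2^2\Lambda/3\rfloor),\qquad n=\lfloor c_2\sqrt{K/b}\rfloor,\qquad c_2=\min(\tfrac14,C_2^{-1/2}).
$$

Then $n\ge1$, condition (9) holds, and $nQ\le2c_2\sqrt K\,e^{\Lambda/2}\le\rho$. Finally, $nb\ge c\sqrt{K\Lambda}$. ∎

### 5.2. Example 2: a Brownian signal with one sensor

Let $\omega_0=1$, and let $\omega_j/\omega_{j-1}$ be the least power of two that is at least $(j+1)^{16}$. Define

$$
\phi(x)=\sum_{p\ne0}p^{-4}e^{2\pi ipx},\qquad a(x)=\sum_{j\ge1}\omega_j^{-5/2}\phi(\omega_jx).
$$

Then $a\in C^2(\mathbb T)$ and $|a|\le1$. For $0<\lambda\le1$, consider the NLF problem on $\mathbb T^2$ with

$$
f=0,\qquad h(x)=\lambda\,a(x_1)a(x_2),\qquad\pi_0=1. \tag{10}
$$

On $[0,1]$, the function $\phi$ is a multiple of the Bernoulli polynomial of degree 4. On the cells of level $l$, the terms of $a$ with $\omega_j\le2^l$ are therefore quartic polynomials, while the other terms are the same on every cell. Hence $a$ has QTT-rank at most 6. The sensor has rank at most 6 in the sequential ordering and at most 36 in the interleaved ordering.

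We first show that alternating $k$ heat steps with multiplication by $a$ produces $e^{ck\log k}$ independent functions. For $\mathbf t=(t_1,\dots,t_k)$, write

$$
u(\mathbf t)=p_{t_k}\big(a\,p_{t_{k-1}}(\cdots a\,p_{t_1}a)\big).
$$

**Lemma 5.2.** *Let $k$ be large, $Q=\lfloor k^{1/4}\rfloor$ and $N=Q^k$. There is an $N$-dimensional real space $\mathcal E\subset L^2(\mathbb T)$ such that*

$$
\int_{[0,1/k]^k}\langle u(\mathbf t),\psi\rangle^2\,d\mathbf t\ge e^{-Ck^2\log k}\|\psi\|^2\qquad\text{for all }\psi\in\mathcal E .
$$

*Proof.* We build band-pass filters from heat operators. Put $z=2^{-s^2}$ and $g(s)=(4z(1-z))^{100k}$. Then $0\le g\le1$, $g(\pm1)=1$ and $|g'|\le Ck$. Moreover,

$$
g(s)\le(3s^2)^{100k},\qquad g(s)\le e^{-c\sqrt k}\ \text{ if }\big||s|-1\big|\ge\tfrac1{2Q},\qquad g(s)\le e^{-k^3}\ \text{ if }|s|\ge k. \tag{11}
$$

Let $\tau=\omega_{2k+1}^{-2}$, and note that $\omega_{2k+1}\le k^{33k}$. Let $\chi$ be the Fourier symbol of $\tau^{-1}\int_0^\tau p_t\,dt$. For $k<j\le2k$ and $1\le n\le Q$, let $G_{j,n}$ have symbol $g(\xi/(n\omega_j))\chi(\xi)$, and set

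$$
T_{j,n}v=\tfrac12n^4\omega_j^{5/2}\,G_{j,n}(av).
$$

The powers of $z$ are symbols of heat operators. Expanding $g$ in these powers shows that $G_{j,n}=\int_0^{1/k}p_t\,\mu(t)\,dt$ with $\|\mu\|_{L^2}\le8^{100k}\tau^{-1/2}$.

For $\mathbf n=(n_{k+1},\dots,n_{2k})\in\{1,\dots,Q\}^k$, define $w_{\mathbf n}=T_{2k,n_{2k}}\cdots T_{k+1,n_{k+1}}1$. It follows that

$$
w_{\mathbf n}=\int_{[0,1/k]^k}u(\mathbf t)\mu_{\mathbf n}(\mathbf t)\,d\mathbf t,\qquad\|\mu_{\mathbf n}\|_{L^2}\le e^{Ck^2\log k}. \tag{12}
$$

Let $\|\cdot\|_A$ be the sum of the absolute values of the Fourier coefficients. We claim that

$$
\Big\|w_{\mathbf n}-\prod_{j=k+1}^{2k}\cos(2\pi n_j\omega_jx)\Big\|_A\le\tfrac12 . \tag{13}
$$

Each $T_{j,n}$ has norm at most $e^{Ck\log k}$ for $\|\cdot\|_A$. Let $\bar T_{j,n}$ be $T_{j,n}$ with its output cut to the frequencies $|\xi|\le kQ\omega_j$. By the last bound in (11), replacing every $T$ by $\bar T$ changes $w_{\mathbf n}$ by at most $ke^{Ck^2\log k-k^3}$. It therefore suffices to prove

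$$
\|\bar T_{j,n}v-\cos(2\pi n\omega_jx)v\|_A\le k^{-2}\|v\|_A \tag{14}
$$

for $v$ with frequencies $|\nu|\le kQ\omega_{j-1}$. Indeed, the error accumulated over $k$ steps is then at most $(1+k^{-2})^k-1$.

In (14) we may take $v=e^{2\pi i\nu x}$, so that $|\nu|/\omega_j\le k^{-14}$. The product $av$ is a sum of waves with frequencies $p\omega_i+\nu$ and amplitudes $\omega_i^{-5/2}p^{-4}$. Recalling that $n^4\le k$, we split them into five groups.

1. The two waves with $i=j$ and $p=\pm n$ give $\cos(2\pi n\omega_jx)v$, up to an error $O(k^{-13})$.
2. The other waves with $i=j$ contribute at most $Cke^{-c\sqrt k}$, by the second bound in (11).
3. The waves with $i>j$ contribute at most $Ck\sum_{i>j}(\omega_j/\omega_i)^{5/2}\le Ck^{-39}$.
4. The waves with $i<j$ and $|p|\omega_i\ge\omega_j/k$ contribute at most $Ck\sum_{i<j}(\omega_j/\omega_i)^{5/2}(k\omega_i/\omega_j)^3\le Ck^{-4}$.
5. For the remaining waves, the argument of $g$ is at most $2/k$ in modulus. By the first bound in (11), they contribute at most $Ck\cdot k^{83k}\cdot k^{-100k}$.

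This proves (14) and hence (13).

Since $\omega_j/\omega_{j-1}>4Q$ for $j>k$, the cosine products in (13) have pairwise disjoint spectra, with $(2Q)^k$ frequencies in total. Each has $A$-norm one. Restricting to these frequencies, we obtain

$$
\Big\|\sum_{\mathbf n}\alpha_{\mathbf n}w_{\mathbf n}\Big\|\ge\tfrac12(2Q)^{-k/2}\sum_{\mathbf n}|\alpha_{\mathbf n}| .
$$

Thus the $w_{\mathbf n}$ span a space $\mathcal E$ of dimension $N$, and $\sum_{\mathbf n}\langle w_{\mathbf n},\psi\rangle^2\ge\frac14(2Q)^{-k}\|\psi\|^2$ on $\mathcal E$. The lemma follows from (12) and the Cauchy–Schwarz inequality. ∎

For a deterministic potential $a\otimes a$, all terms of the Duhamel series are positive semidefinite kernels, so they cannot cancel. This is the mechanism of reflection positivity [6]. The observation noise destroys the positivity. We recover the lower bound by analytic continuation in the strength of the noise.

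**Lemma 5.3.** *Let $k,N$ be as in Lemma 5.2 and $r=\lfloor N/2\rfloor$. There is a function $Y_k\ge0$ with $\int_0^1Y_k(\lambda)\,d\lambda\le C$ such that the filter of (10) satisfies, in the sequential ordering,*

$$
\sup_L\mathbb E\,e_{r,L}(\pi_1)\ge\exp\Big(-Y_k(\lambda)\,k^2\log k-\frac1{2\lambda^2}\Big).
$$

*Proof.* Regard functions on $\mathbb T^2$ as integral operators on $L^2(\mathbb T)$, with singular values $s_1\ge s_2\ge\cdots$. For complex $\lambda$, let $\sigma^\lambda$ be the solution at time 1 of

$$
d\sigma=\tfrac12\Delta\sigma\,dt+(a\otimes a)\,\sigma\,(dt+\lambda\,dy_t),\qquad\sigma_0=1,
$$

where $a\otimes a$ acts by pointwise multiplication. Its Wiener chaos expansion (cf. [15]) is $\sigma^\lambda=\sum_j\lambda^j\sigma^{(j)}$, and the Itô isometry gives $\|\sigma^{(j)}\|_{\mathbb W}\le e/\sqrt{j!}$. Hence $X=1+\sum_j4^j\|\sigma^{(j)}\|$ has finite mean. Almost surely, $\sigma^\lambda$ is holomorphic in $|\lambda|<4$ and $\|\sigma^\lambda\|\le X$ there.

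Let $\Theta(\lambda)$ be the determinant of the compression of $\sigma^\lambda/X$ to $\mathcal E$. Then $|\Theta|\le1$. At $\lambda=0$, Duhamel's formula gives

$$
\sigma^0=1\otimes1+\sum_{j\ge1}\int_{t_1+\dots+t_j\le1}u(\mathbf t)\otimes u(\mathbf t)\,d\mathbf t .
$$

Every term is positive semidefinite. Keeping the term $j=k$ and using Lemma 5.2, we get

$$
-\log\Theta(0)\le N(Ck^2\log k+\log X). \tag{15}
$$

Next we use the classical inequality

$$
\int_0^1-\log|\Theta(\lambda)|\,d\lambda\le-C\log|\Theta(0)|. \tag{16}
$$

To verify it, use the Riesz factorization in the disc of radius 4. It writes $-\log|\Theta|$ as a nonnegative harmonic function plus a sum of Green functions with poles at the zeros of $\Theta$. Harnack's inequality gives (16) for the harmonic part and for each pole of modulus at least 2. For any other pole, the Green function has bounded integral over $[0,1]$ and is at least $\log2$ at the origin.

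Since $|\Theta(\lambda)|\le(s_{r+1}(\sigma^\lambda)/X)^{N/2}$, estimates (15) and (16) show that

$$
Y_k(\lambda)=\frac{1}{k^2\log k}\,\mathbb E_{\mathbb W}\log\frac{X}{s_{r+1}(\sigma^\lambda)}
$$

is nonnegative and has integral at most $C$ over $[0,1]$.

For real $\lambda>0$, the function $\sigma^\lambda$ is the DMZ solution of (10) evaluated on the shifted path $y_t+t/\lambda$. By (4), the Cameron–Martin formula and Jensen's inequality,

$$
\mathbb E\,s_{r+1}(\pi_1)=\mathbb E_{\mathbb W}\Big[s_{r+1}(\sigma^\lambda)\,e^{-y_1/\lambda-1/(2\lambda^2)}\Big]\ge\exp\Big(-Y_k(\lambda)k^2\log k-\frac1{2\lambda^2}\Big).
$$

The sequential ordering contains the cut between $x_1$ and $x_2$. Hence $e_{r,L}(\pi_1)\ge s_{r+1}(\pi_1)-\|\pi_1-\mathcal R_L\pi_1\|$. Taking expectations and letting $L\to\infty$ completes the proof. ∎

### 5.3. The sharp ranks and a comparison of the orderings

**Theorem 5.4.** *Fix $d,m\ge1$ and $M\ge1$. There are constants $c,C>0$ such that, for all sufficiently small $\epsilon$ and all $7\le\rho\le1/\epsilon$,*

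$$
c\,\Phi(\rho,K)\le\log r_{\rm int}(\rho,\epsilon)\le C\,\Phi(\rho,K).
$$

*If $d\ge2$, then also*

$$
c\sqrt{K\log(\rho K)}\le\log r_{\rm seq}(\rho,\epsilon)\le C\sqrt{K\log(\rho K)} .
$$

*Proof.* The upper bounds are Theorem 4.4. Lemma 5.1 gives the first lower bound. It also gives the second when $\rho\ge K$, since then $e\rho^2/K\ge\sqrt{\rho K}$.

Let $\rho\le K$. We use (10), with any further coordinates unobserved and any further sensors equal to zero. This does not change the singular values at the cut after $x_1$. For each large $k$ there is $\lambda\in[\frac12,1]$ with $Y_k(\lambda)\le2C$. By Lemma 5.3, rank $\lfloor N/2\rfloor$ is insufficient whenever $C_3k^2\log k\le K$, for a suitable constant $C_3$. The largest such $k$ gives

$$
\log r_{\rm seq}\ge ck\log k\ge c\sqrt{K\log K}\ge c\sqrt{K\log(\rho K)}.\qquad∎
$$

The separation of the orderings also holds for a single model that does not depend on $\epsilon$.

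**Theorem 5.5.** *For the problem (10), let $r(\epsilon)$ be the least rank with $\sup_L\mathbb E\,e_{r,L}(\pi_1)\le\epsilon$.*

*(a) In the interleaved ordering, $r(\epsilon)\le K^C$ for every $\lambda\in(0,1]$ and all small $\epsilon$.*

*(b) In the sequential ordering, for almost every $\lambda\in(0,1]$ there is $c_\lambda>0$ such that $\log r(\epsilon)\ge c_\lambda\sqrt{K/\log K}$ for all small $\epsilon$, and $\log r(\epsilon)\ge c_\lambda\sqrt{K\log K}$ along a sequence $\epsilon\to0$.*

*Proof.* Part (a) is Theorem 4.4 with $\rho=36$.

For (b), the sum of $i^{-2}Y_{2^i}$ over large $i$ is integrable. For almost every $\lambda$ we thus have $Y_k(\lambda)\le C_\lambda\log^2k$ for all large powers of two $k$. Apply Lemma 5.3 with the largest such $k$ satisfying $2C_\lambda k^2\log^3k\le K$. This gives $\log r\ge ck\log k\ge c_\lambda\sqrt{K/\log K}$.

By Fatou's lemma, $\liminf_kY_k(\lambda)<\infty$ for almost every $\lambda$. Along a subsequence on which $Y_k(\lambda)$ is bounded, we may take $K=C_\lambda k^2\log k$. This gives the last claim. ∎

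**Remark 5.6.** Sequential rank $\rho$ implies interleaved rank at most $\rho^{2d-1}$. Hence, for any model (1) whose bounded coefficients have finite rank in the ordering of [12], interleaving the digits makes the rank of the filter polylogarithmic in $1/\epsilon$, uniformly in the grid and in $t\ge1$.

## 6. Conclusions

For periodic NLF problems of fixed dimension, with unit diffusion and bounded time-independent coefficients, the filter inherits a low QTT-rank from the coefficients. The bounds do not depend on smoothness, on the grid, on the initial law or on the time $t\ge1$. Their logarithms are sharp up to constant factors, jointly in $\rho$ and $\epsilon$. For $d\ge2$, the ordering of the digits decides whether coefficients of bounded rank guarantee a polylogarithmic rank.

Two questions remain open here. First, our results concern best approximations of the exact filter and of exact FKE solves. They do not bound the ranks produced by finite differences with repeated rounding. Second, our constants grow with $d$, so we have not determined which ordering is preferable when the dimension and the accuracy increase together.
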